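\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\renewcommand{\labelenumi}{\textnormal{(\roman{enumi})}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FT}{\mathsf{F}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lp}{\lesssim_{p}}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{Structural Nonparametric Cointegrating Regression without
Nonstationarity: Minimax Rates under Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
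\noindent Kernel regression withstands endogeneity when the regressor is
integrated, and fails when it is stationary. This paper shows that a structural
function can nonetheless be estimated from stationary data, without external
instruments. The regressor is a linear process with memory parameter
$d\in(0,\frac12)$. The disturbance is an arbitrary function of current and past
shocks, including those of the regressor, and has memory $b$ in the sense of
near-epoch dependence. We establish three results. First, the structural
function is identified up to its level if and only if $b<d$. Second, for
functions of smoothness $s$ the minimax $L^2$ rate is
$n^{-s/(2s+1)}+n^{-(d-b)}$, under a moment condition when $b>0$. Endogeneity
thus costs nothing in rate once $d-b\ge s/(2s+1)$. Third, this rate is attained
by an explicit reweighted kernel estimator that uses no knowledge of $d$, $b$ or
the law of the shocks. In nonseparable models, the same estimator recovers the
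integral of the local average response.
\end{abstract}

\section{Introduction}

An integrated regressor eventually outgrows any stationary disturbance, after
which the dependence between the two hardly matters. In the model
\begin{equation}\label{model}
y_t=m_0(x_t)+u_t,
\end{equation}
an ordinary kernel estimator is therefore consistent even when the regressor is
endogenous (Wang and Phillips, 2009, 2016), and it converges uniformly on
domains that contain most of the sample (Duffy, 2015). A stationary regressor
has no such advantage. The kernel estimator then converges to
$m_0(x)+\E[u_t\mid x_t=x]$, and the usual remedy calls for an external
instrument and the solution of an ill-posed inverse problem (Hall and Horowitz,
2005). Duffy (2015, Sec.~2.5) leaves open how the fading of endogeneity should
be formalised, and whether it has a counterpart for stationary data.

This paper supplies such a counterpart: it is enough that the disturbance
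forget the past more quickly than the regressor. We take $\{x_t\}$ to be a
stationary linear process with memory parameter $d\in(0,\frac12)$. The
disturbance may be any function of current and past shocks whose dependence on
shocks more than $k$ periods old is, roughly, of order $k^{b-1/2}$. The form of
its dependence on recent shocks is unrestricted. We prove that $m_0$ is
identified up to an additive constant exactly when $b<d$, the familiar condition
for fractional cointegration. Under a moment condition, needed only if $b>0$,
the minimax rate for functions of smoothness $s$ is
\begin{equation}\label{rate}
\tau_n:=n^{-s/(2s+1)}+n^{-(d-b)}.
\end{equation}
The first term is Stone's (1982) rate for an exogenous regressor. The second is
unavoidable even when $m_0$ is known to be linear. So the costs of nonlinearity
and of endogeneity merely add, and no ill-posedness arises.

To our knowledge, earlier treatments of stationary fractional cointegration with
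an endogenous regressor take $m_0$ to be parametric. Robinson (1994) showed that
narrow-band least squares is consistent in the linear model; see also
Christensen and Nielsen (2006). The closest work is that of Avarucci and
Marinucci (2007), who consider a Gaussian regressor and a polynomial $m_0$. They
require its degree $j$ to satisfy $j(1-2d)<1-2b$, and expect that only these
finitely many Hermite coefficients of a general $m_0$ can be estimated. That
limitation is real if memory is measured by autocovariances
(Remark~\ref{rem:cov}). Our results show that it disappears when memory is
measured by dependence on past shocks. In another direction, Phillips and Su
(2011) overcome endogeneity by adding location shifts to an i.i.d.\ regressor,
which makes that regressor nonstationary.

Two technical results lie behind \eqref{rate}. The first shows that, up to a
small remainder, the partial sums of $u_t\e^{\I\lambda x_t}$ are combinations of
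\emph{finitely many} processes, which are the same for every $\lambda$ and every
admissible disturbance. For $u_t\equiv1$, expansions of this kind are due to
Dehling and Taqqu (1989), Ho and Hsing (1996) and Wu (2003); we follow the
martingale method of the last two papers. The second result shows that these
unobserved processes can be eliminated by weights computed from $\{x_t\}$ alone.
The weights imitate the score of the regressor's density, as used in average
derivative estimation (H\"ardle and Stoker, 1989). Unlike the score, they vary
slowly over time, and so are nearly orthogonal to the remainder.

\paragraph{Notation}
$\|\cdot\|_q$ is the $L^q$ norm, of a random variable or of a function on $\R$.
We write $\FT g(\lambda):=\int g(x)\e^{\I\lambda x}\dd x$, and $H^s$ for the
Sobolev space with $\|g\|_{H^s}^2:=\int(1+\lambda^2)^s|\FT g|^2$. The relations
$A\lesssim B$ and $A\lp B$ mean $A\le CB$ and $A=O_p(B)$. Both are always
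uniform over the pairs $(m_0,u)$ permitted by Assumptions~\ref{a:u} and
\ref{a:m}, with the law of $\{x_t\}$, the kernel and $(b,q,s,M,I)$ held fixed.
For $h\in(0,1]$ and a possibly random function $g$ of $\lambda$, put
\[
\|g\|_{(h)}^2:=\int_\R\frac{|g(\lambda)|^2}{1+h^2\lambda^2}\dd\lambda,
\qquad \tn{g}_h:=\bigl(\E\|g\|_{(h)}^2\bigr)^{1/2}.
\]
Thus $\|g\|_{H^{-1}}=\|\FT g\|_{(1)}$.

\section{Discussion of results}

\subsection{Model and assumptions}

We observe $\{(y_t,x_t)\}_{t=1}^n$ from \eqref{model}. Let
$\zeta_t=(\epsilon_t,\eta_t)$, $t\in\mathbb Z$, be i.i.d., where $\epsilon_t$ is
real and $\eta_t$ takes values in any measurable space. The two components may
be arbitrarily dependent. Set $\F_{t'}^t:=\sigma(\zeta_{t'},\dots,\zeta_t)$ and
$\F_t:=\F_{-\infty}^t$.

\begin{assumption}\label{a:x}~
\begin{enumerate}
\item $\E\epsilon_0=0$, $\E\epsilon_0^2=1$, $\E\epsilon_0^4<\infty$, and
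$\psi(\lambda):=\E\e^{\I\lambda\epsilon_0}$ satisfies
$|\psi(\lambda)|\lesssim|\lambda|^{-\gamma}$ for some $\gamma>0$.
\item $x_t=\sum_{k\ge0}a_k\epsilon_{t-k}$, where $k^{1-d}a_k$ tends to a finite
positive limit, for some $d\in(0,\frac12)$.
\end{enumerate}
\end{assumption}

Fix $b\in[0,\frac12)$, $q\in[2,\infty)$, $s\ge1$, $M>0$ and a nondegenerate
compact interval $I$. Let $I^+:=I+[-1,1]$.

\begin{assumption}\label{a:u}
$u_t=G(\zeta_t,\zeta_{t-1},\dots)$ for a measurable $G$. Moreover
$\|u_0\|_q\le M$, and the coefficients
$\nu(k):=\|u_t-\E[u_t\mid\F_{t-k+1}^t]\|_q$ satisfy
\begin{equation}\label{ned}
\sum_{i=0}^J2^{i/2}\nu(2^i)\le M2^{bJ}\qquad\text{for all }J\ge0.
\end{equation}
\end{assumption}

\begin{rem}
The $\nu(k)$ are the usual near-epoch dependence coefficients. For $b>0$,
\eqref{ned} amounts to $\nu(k)\lesssim k^{b-1/2}$. This holds for a fractionally
integrated linear process of order $b$ with $L^q$ innovations, and for any
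Lipschitz function of such processes. For $b=0$ it is a summability condition,
satisfied by the disturbances of Duffy (2015) and by every $L^q$ function of
finitely many shocks. In particular, the regressor may be strongly endogenous.
If $u_t=\epsilon_t$ is Gaussian, for example, then
$\E[u_t\mid x_t]=a_0x_t/\E x_0^2$.
\end{rem}

\begin{rem}\label{rem:cov}
A condition on autocovariances could not replace \eqref{ned}. If $x_t$ is
standard Gaussian and $j(1-2d)>1$, its $j$th Hermite polynomial has summable
autocovariances, and could be moved freely between $m_0(x_t)$ and $u_t$. For
that polynomial, however, $\nu(k)$ is at least of order $k^{d-1/2}$. It
remembers old shocks for as long as $x_t$ does.
\end{rem}

\begin{assumption}\label{a:m}
$m_0$ is measurable, and agrees on $I^+$ with a function of $H^s$ norm at most
$M$.
\end{assumption}

Since $\E u_t$ need not vanish, only the contrasts $m_0(x)-m_0(x')$ can be
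identified. We accordingly measure error by
$\|g\|_I:=\inf_{c\in\R}\|g-c\|_{L^2(I)}$.

\begin{assumption}\label{a:K}~
\begin{enumerate}
\item $K$ is symmetric, compactly supported and twice continuously
differentiable, with $\int K=1$ and $\int x^jK(x)\dd x=0$ for integers
$1\le j<s$.
\item $h=h_n\to0$ and $h\gtrsim n^{-1/3}$.
\end{enumerate}
\end{assumption}

\subsection{Asymptotic behaviour of the regressor process}

Let $f$ and $\varphi$ be the density and characteristic function of $x_t$. Put
$\kappa:=\frac12-d$ and $p:=\lfloor1/(2\kappa)\rfloor\ge1$, so that
\begin{equation}\label{pk}
d<p\kappa\le\tfrac12<(p+1)\kappa.
\end{equation}
The slow fluctuations of functions of $x_t$ are carried by $Y_{t,0}:=1$ and the
multilinear forms
\[
Y_{t,j}:=\sum_{0\le l_1<\dots<l_j}\ \prod_{i=1}^ja_{l_i}\epsilon_{t-l_i},
\qquad 1\le j\le p.
\]
Let $Z_t(\lambda):=\sum_{j=0}^p(\I\lambda)^jY_{t,j}$, and write $\bar Y_j$ and
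$\bar Z$ for averages over $1\le t\le n$. The following is a Fourier version of
the expansion of Ho and Hsing (1996).

\begin{prop}\label{p:S}
$S_N(\lambda):=\sum_{t=1}^N[\e^{\I\lambda x_t}-\varphi(\lambda)Z_t(\lambda)]$
satisfies $\sup_\lambda\E|S_N(\lambda)|^2\lesssim N$.
\end{prop}

We now define the weights. For $w\in\R^n$, let
\[
D_w(\lambda):=\frac1n\sum_{t=1}^n(w_t-\I\lambda)\e^{\I\lambda x_t},
\qquad
\|w\|_*^2:=w_n^2+n\sum_{t=1}^{n-1}(w_{t+1}-w_t)^2.
\]
The score $w_t=-f'(x_t)/f(x_t)$ would give $D_w$ mean zero, while $\|w\|_*$
measures roughness in time. Define
\begin{equation}\label{weights}
\hat w:=\operatorname*{argmin}_{w\in\R^n}Q(w),\qquad
Q(w):=\int_{-1}^1|D_w(\lambda)|^2\dd\lambda+\frac1n\|w\|_*^2.
\end{equation}
As $Q$ is a strictly convex quadratic, $\hat w$ solves a linear system. It
involves neither $d$ nor $p$. Its effect on the unobserved $Z_t$ is described by
the polynomial
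\begin{equation}\label{Pi}
\begin{split}
\Pi_w(\lambda)&:=\frac1n\sum_{t=1}^n(w_t-\I\lambda)Z_t(\lambda)\\
&=\sum_{j=0}^p(\I\lambda)^j\Bigl[\frac1n\sum_{t=1}^nw_tY_{t,j}-\bar Y_{j-1}\Bigr]
-(\I\lambda)^{p+1}\bar Y_p,
\end{split}
\end{equation}
where $\bar Y_{-1}:=0$.

\begin{prop}\label{p:w}
$\|\hat w\|_*\lp n^{\kappa}$, and every coefficient of $\Pi_{\hat w}$ is
$O_p(n^{-d})$.
\end{prop}

\begin{rem}
Choosing weights to trade off imbalance against size is a known device; see
Hirshberg and Wager (2021). Smooth functions of time serve as instruments for
linear cointegration in Phillips (2014). Definition \eqref{weights} combines the
two ideas.
\end{rem}

\subsection{Order estimates}

The next result shows that the same $Z_t$ also governs the covariance process,
whatever the disturbance. This is why weights fitted to the regressor can remove
an endogeneity bias of unknown form.

\begin{thm}\label{t:order}
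For each $n$ there is a nonrandom function $\beta$, depending linearly on $u$,
with
\begin{equation}\label{beta}
\|\beta\|_2\lesssim1,\qquad\|(1+|\lambda|)^p\beta\|_2\lesssim n^b,\qquad
\sup_\lambda|\beta(\lambda)-\E u_0\e^{\I\lambda x_0}|\lesssim n^{b-1/2},
\end{equation}
such that
$R_N(\lambda):=\sum_{t=1}^N[u_t\e^{\I\lambda x_t}-\beta(\lambda)Z_t(\lambda)]$
satisfies, for all $h\in(0,1]$,
\begin{equation}\label{Rbound}
\max_{N\le n}\,\tn{R_N}_h\lesssim n^{1/2}\bigl(h^{-1/2}+n^bh^{-1/q}\bigr).
\end{equation}
\end{thm}

This theorem and the two propositions are proved in Section~\ref{s:order}.

\subsection{Rates of convergence}

Let $K_h(x):=h^{-1}K(x/h)$, with derivative $K_h'$, and put
\[
\hat f(x):=\frac1n\sum_{t=1}^nK_h(x_t-x),\qquad
\hat\Psi(x):=\frac1n\sum_{t=1}^ny_t\bigl[\hat w_tK_h(x_t-x)-K_h'(x_t-x)\bigr].
\]
Our estimator is
\begin{equation}\label{est}
\hat m(x):=\int_{\min I}^x\frac{\hat\Psi(v)}{\hat f(v)}\dd v,\qquad x\in I,
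\end{equation}
with $\hat m:=0$ if $\hat f$ vanishes somewhere on $I$.

\begin{thm}\label{t:upper}
Suppose Assumptions \ref{a:x}--\ref{a:K} hold with $b<d$. Then
\begin{equation}\label{upper}
\|\hat m-m_0\|_I\lp\delta_n:=h^s+(nh)^{-1/2}+n^{b-d}+n^{b-1/2}h^{-1/q},
\end{equation}
and $\inf_c\sup_{x\in I}|\hat m(x)-m_0(x)-c|\lp h^{-1/2}\delta_n$.
\end{thm}

The converse holds for each fixed regressor process, under a mild regularity
condition that ARFIMA coefficients satisfy.

\begin{thm}\label{t:lower}
Suppose Assumption \ref{a:x} holds, $\E|\epsilon_0|^q<\infty$ and
$|a_{k+1}-a_k|\lesssim k^{d-2}$. Let $\mathcal P$ be the set of pairs $(m_0,u)$
satisfying Assumptions \ref{a:u} and \ref{a:m} for some choice of $\{\eta_t\}$.
\begin{enumerate}
\item If $b\ge d$, there are two members of $\mathcal P$ that generate the same
process $\{(y_t,x_t)\}$, although their regression functions differ by a
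nonconstant linear function.
\item If $b<d$, there is a $c>0$ such that, the infimum being over all
estimators,
\[
\liminf_{n\to\infty}\,\inf_{\tilde m}\,\sup_{\mathcal P}\,
\mathbb P\{\|\tilde m-m_0\|_I\ge c\tau_n\}>0.
\]
\end{enumerate}
\end{thm}

If $h=n^{-\alpha}$ with $\alpha>0$ small, then $h^{-1/2}\delta_n\to0$ for every
$q\ge2$. The last term of $\delta_n$ is dominated by the second when $b=0$, and
by the third when $q\ge1/(1-2d)$. Hence we obtain our main result.

\begin{cor}
Under the hypotheses of Theorem \ref{t:lower}, the contrasts of $m_0$ can be
consistently estimated, uniformly on $I$, if and only if $b<d$. In that case, if
$b=0$ or $q\ge1/(1-2d)$, the minimax rate for $\|\cdot\|_I$ is $\tau_n$. It is
attained by \eqref{est} with $h=n^{-1/(2s+1)}$.
\end{cor}

\begin{rem}
The bandwidth is the usual one for exogenous regression, so the estimator adapts
to $d$ and $b$ at no cost in rate. With $s=2$ and $b=0$, for instance, Stone's
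rate $n^{-2/5}$ is attainable under endogeneity exactly when $d\ge\frac25$. By
stationarity, $I$ may be chosen to contain any desired fraction of the sample
short of one. We do not claim that the uniform rate in Theorem~\ref{t:upper} is
optimal. Nor do we exclude rates faster than $n^{b-d}$ over smaller classes of
disturbances.
\end{rem}

Without additive separability, the estimator still has a structural limit: a
primitive of the local average response of Altonji and Matzkin (2005).

\begin{thm}\label{t:nonsep}
Suppose Assumptions \ref{a:x} and \ref{a:K} hold with $s=1$. Let
$y_t=g(x_t,u_t)$, where each coordinate of the vector $u_t$ satisfies Assumption
\ref{a:u} with $b<d$. For $0\le j\le4$, let $\partial_x^jg(x,u)$ be continuous,
and Lipschitz in $u$ uniformly over $x\in I^+$. If $m_0$ denotes a primitive of
$x\mapsto\E[\partial_xg(x_t,u_t)\mid x_t=x]$ on $I$, then
\[
\|\hat m-m_0\|_I\lp\delta_n+n^{d-1/2}.
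\]
\end{thm}

Theorems \ref{t:upper}--\ref{t:nonsep} are proved in Section~\ref{s:rates}.

\subsection{An alternative perspective}

The following heuristic is not used in the proofs. Over a long stretch of the
sample, remote shocks act as a small location shift: $x_t\approx z_t+\mu$, where
$\mu$ has order $n^{-\kappa}$ and is nearly independent of $(z_t,u_t)$. If this
were exact, then for any smooth test function $\chi$,
\[
\frac{\partial}{\partial\mu}\E[y_t\chi(x_t)]-\E[y_t\chi'(x_t)]
=\E[m_0'(x_t)\chi(x_t)].
\]
The disturbance cancels because the endogeneity bias travels with $\mu$, while
$m_0$ stays in place. Similar reasoning underlies control function methods
(Newey, Powell and Vella, 1999) and the use of time homogeneity in panels
(Hoderlein and White, 2012). The weights $\hat w$ perform the differentiation in
$\mu$. They divide noise of order $n^{b-1/2}$ by a shift of order $n^{-\kappa}$,
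which gives $n^{b-d}$. When $d>\frac14$, the local variance and possibly higher
moments also drift by more than $n^{-1/2}$. This is why $p$ processes have to be
balanced, rather than one.

\section{Preliminaries}

Let $r_{t,k}:=\sum_{l\ge k}a_l\epsilon_{t-l}$, which is $\F_{t-k}$-measurable,
and let $\varphi_{k,l}(\lambda):=\prod_{k\le i<l}\psi(a_i\lambda)$. Thus
$r_{t,k}$ has characteristic function $\varphi_{k,\infty}$.

\begin{lem}\label{l:cf}
There is a power of two, $k_0$, such that $a_k\gtrsim k^{d-1}$ for $k\ge k_0$,
and:
\begin{enumerate}
\item $|\varphi_{k,2k}(\lambda)|\lesssim(1+k^{-\kappa}|\lambda|)^{-p-2}$ for
$k\ge k_0$;
\item the variables $x_t-r_{t,k}$ for $k\ge k_0$, and $x_t-x_{t'}$ for
$t\ne t'$, have uniformly bounded densities;
\item $\varphi$ decays faster than every power, and $f$ is smooth and strictly
positive.
\end{enumerate}
\end{lem}

\begin{proof}
We have $|\psi(\lambda)|^2\le1-\lambda^2/2$ near zero. Since $\psi$ decays
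polynomially, $\epsilon_0$ is not a lattice variable, and $|\psi(\lambda)|<1$
for $\lambda\ne0$. Hence $|\psi(\lambda)|\le(1+\lambda^2)^{-\gamma_1}$ on $\R$
for some $\gamma_1>0$.

(i) With $V:=k^{-\kappa}|\lambda|$, this gives
$|\varphi_{k,2k}(\lambda)|\le(1+cV^2/k)^{-\gamma_1k}$ for large $k$. As
$(1+y/k)^k$ increases with $k$, it suffices to take $2\gamma_1k_0\ge p+2$.

(ii) Fix an integer $j_0>1/(2\gamma_1)$. A combination of $j_0$ shocks with
nonzero coefficients has an integrable characteristic function, and so a bounded
density. Adding an independent variable preserves the bound. Enlarge $k_0$ so
that $j_0$ of $a_0,\dots,a_{k_0-1}$ are nonzero. This handles $x_t-r_{t,k}$, and
also $x_t-x_{t-l}$ for $l\ge k_0$. For each of the finitely many $1\le l<k_0$,
infinitely many of the coefficients $a_k-a_{k-l}$ are nonzero, because $\{a_k\}$
is not eventually periodic.

(iii) The decay holds because infinitely many $a_k$ are nonzero. Split
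$x_t=x'+x''$ into its even and odd lags. Then $x'$ has a continuous density
$f_1$. The coefficients of $x''$ are eventually positive, tend to zero and are
not summable, and $\epsilon_0$ takes both signs. So every real number is of the
form $\sum_{k\text{ odd}}a_ke_k$, with each $e_k$ in the support of
$\epsilon_0$. As the tails of the series for $x''$ vanish in probability, $x''$
has support $\R$. Therefore $f(x)=\E f_1(x-x'')>0$.
\end{proof}

\begin{lem}\label{l:Y}
Let $1\le j\le p$.
\begin{enumerate}
\item If $U$ and $U'$ are obtained by deleting any monomials from $Y_{t,j}$ and
$Y_{t',j}$, then $|\E UU'|\lesssim(1+|t-t'|)^{-2j\kappa}$.
\item $|\bar Y_j|\lp n^{-j\kappa}$, with an extra factor $\log^{1/2}n$ if
$2j\kappa=1$. In particular, $|\bar Y_p|\lp n^{-d}$.
\item Every multilinear form $U$ of degree $j$ in $\{\epsilon_t\}$ satisfies
$\|U\|_4\lesssim\|U\|_2$.
\end{enumerate}
\end{lem}

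\begin{proof}
Distinct monomials are orthonormal. So with $l=|t-t'|$,
\[
|\E UU'|\le\Bigl(\sum_k|a_ka_{k+l}|\Bigr)^j\lesssim(1+l)^{-2j\kappa}.
\]
Summing over $t,t'$ and using \eqref{pk} gives (ii). For (iii), write
$U=\sum_t\epsilon_tU_t$, where $U_t$ has degree $j-1$ in earlier shocks. The
inequalities of Burkholder and Minkowski give
$\|U\|_4^2\lesssim\sum_t\|U_t\|_4^2$, and we conclude by induction on $j$.
\end{proof}

Finally, summation by parts and the Cauchy--Schwarz inequality show that, for
elements $T_0=0,T_1,\dots,T_n$ of any normed space,
\begin{equation}\label{abel}
\Bigl\|\sum_{t=1}^nw_t(T_t-T_{t-1})\Bigr\|
\le\|w\|_*\Bigl(\|T_n\|^2+\frac1n\sum_{t<n}\|T_t\|^2\Bigr)^{1/2}.
\end{equation}
This holds pathwise, so $w$ may depend on the data in any way.

\section{Controlling the truncated covariance process}

This section treats disturbances that depend on finitely many shocks, keeping
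track of how the bounds grow with the number of shocks.

\begin{prop}\label{p:atom}
Let $k\ge k_0$, let $v_t\in L^q$ be a fixed real function of
$(\zeta_t,\dots,\zeta_{t-k+1})$, and put
$\beta_v(\lambda):=\E v_0\e^{\I\lambda x_0}$. Then
$\|\beta_v\|_2\lesssim\|v_0\|_2$ and
$\|(1+|\lambda|)^p\beta_v\|_2\lesssim k^{1/2}\|v_0\|_2$. Moreover, for $N\ge1$
and $h\in(0,1]$,
\[
\tn{\textstyle\sum_{t=1}^N(v_t\e^{\I\lambda x_t}-\beta_vZ_t)}_h
\lesssim N^{1/2}\bigl(h^{-1/2}+k^{1/2}h^{-1/q}\bigr)\|v_0\|_q.
\]
\end{prop}

The proof uses one lemma for the remote past, and another for short sums.

\begin{lem}\label{l:remote}
For $k,N\ge1$ and $\lambda\in\R$, with $V:=k^{-\kappa}|\lambda|$,
\[
\E\Bigl|\sum_{t=1}^N\bigl[\e^{\I\lambda r_{t,k}}
-\varphi_{k,\infty}(\lambda)Z_t(\lambda)\bigr]\Bigr|^2
\lesssim Nk(1+V)^{2p+4}\log\bigl(2+\min\{k,|\lambda|\}\bigr).
\]
\end{lem}

\begin{lem}\label{l:short}
For identically distributed real $v_t\in L^q$, any set $\mathcal T$ of $J$
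integers and $h\in(0,1]$,
\[
\tn{\textstyle\sum_{t\in\mathcal T}v_t\e^{\I\lambda x_t}}_h^2
\lesssim\bigl(Jh^{-1}+J^2h^{-2/q}\bigr)\|v_0\|_q^2.
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{p:atom}]
Let $z:=x_0-r_{0,k}$, with density $f_z$, and put
$c(\lambda):=\E v_0\e^{\I\lambda z}$. This is the Fourier transform of
$\E[v_0\mid z=\cdot\,]f_z$. Plancherel's theorem and Lemma~\ref{l:cf}(ii)
therefore give
\begin{equation}\label{cl2}
\|c\|_2\lesssim\|v_0\|_2.
\end{equation}
By independence, $\beta_v=c\,\varphi_{k,2k}\,\varphi_{2k,\infty}$. Also
$(1+|\lambda|)^p\le k^{1/2}(1+k^{-\kappa}|\lambda|)^p$ by \eqref{pk}. Both bounds
on $\beta_v$ now follow from Lemma~\ref{l:cf}(i).

Next, $\E[v_t\e^{\I\lambda x_t}\mid\F_{t-2k}]
=c\,\varphi_{k,2k}\,\e^{\I\lambda r_{t,2k}}$. Hence
\begin{equation}\label{split}
v_t\e^{\I\lambda x_t}-\beta_vZ_t
=A_t+c\,\varphi_{k,2k}\bigl[\e^{\I\lambda r_{t,2k}}-\varphi_{2k,\infty}Z_t\bigr],
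\end{equation}
where $A_t:=v_t\e^{\I\lambda x_t}-c\,\varphi_{k,2k}\,\e^{\I\lambda r_{t,2k}}$ is
$\F_t$-measurable and $\E[A_t\mid\F_{t-2k}]=0$.

Divide $\{1,\dots,N\}$ into consecutive blocks of length $2k$, the last possibly
shorter. Sums of $A_t$ over nonadjacent blocks are orthogonal. Applying
Lemma~\ref{l:short} and \eqref{cl2} within each block gives
\[
\tn{\textstyle\sum_{t\le N}A_t}_h^2\lesssim N(h^{-1}+kh^{-2/q})\|v_0\|_q^2.
\]
For the sum of the last term in \eqref{split}, use Lemma~\ref{l:remote} with
$2k$ in place of $k$. Lemma~\ref{l:cf}(i) cancels the power of $1+V$, so the
squared norm of this sum is at most a constant times
\[
Nk\int|c(\lambda)|^2\frac{\log(2+|\lambda|)}{1+h^2\lambda^2}\dd\lambda
\lesssim Nk\log(2/h)\|v_0\|_2^2\lesssim Nkh^{-2/q}\|v_0\|_q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:remote}]
Let $Y_{t,j,l}$ be the part of $Y_{t,j}$ in which every lag is at least $l$, with
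$Y_{t,0,l}:=1$. For $-1\le j\le p$, put
\[
W_{t,j,l}:=\e^{\I\lambda r_{t,l}}
-\varphi_{l,\infty}(\lambda)\sum_{i=0}^j(\I\lambda)^iY_{t,i,l},
\]
and let $P_t:=\E[\,\cdot\mid\F_t]-\E[\,\cdot\mid\F_{t-1}]$. For $j\ge0$ the
variable $W_{t,j,l}$ has mean zero, and is the orthogonal sum of
$P_{t-l'}W_{t,j,l}$ over $l'\ge l$. For $i\ge1$ we have
$P_{t-l'}Y_{t,i,l}=a_{l'}\epsilon_{t-l'}Y_{t,i-1,l'+1}$. Writing
$\theta:=a_{l'}\lambda$ and $\epsilon:=\epsilon_{t-l'}$, we obtain
\[
P_{t-l'}W_{t,j,l}=\varphi_{l,l'}(\lambda)\Bigl\{
\bigl[\e^{\I\theta\epsilon}-\psi(\theta)(1+\I\theta\epsilon)\bigr]
\e^{\I\lambda r_{t,l'+1}}
+\psi(\theta)\,\I\theta\epsilon\,W_{t,j-1,l'+1}\Bigr\}.
\]
The square bracket has $L^2$ norm $O(\theta^2)$, because $\E\epsilon^4<\infty$
and $|1-\psi(\theta)|\le\min\{|\theta|,\theta^2\}$. Thus
\begin{equation}\label{rec}
\|P_{t-l'}W_{t,j,l}\|_2\lesssim\theta^2+|\theta|\,\|W_{t,j-1,l'+1}\|_2.
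\end{equation}
For $l'\ge k$, Assumption~\ref{a:x} and $p\kappa\le\frac12$ give
\[
|\theta|\lesssim V\,l'^{-1/2}(k/l')^{\kappa},\qquad
\theta^2\lesssim V^2\,l'^{-1/2}(k/l')^{(p+1)\kappa}.
\]

We claim that for $0\le j\le p$ and $l'\ge l\ge k$,
\begin{align}
\|P_{t-l'}W_{t,j,l}\|_2&\lesssim(1+V)^{j+2}\,l'^{-1/2}(k/l')^{(j+1)\kappa},
\label{ind1}\\
\|W_{t,j,l}\|_2&\lesssim(1+V)^{j+2}(k/l)^{(j+1)\kappa}.\label{ind2}
\end{align}
Indeed, \eqref{ind2} is trivial for $j=-1$. By \eqref{rec}, \eqref{ind2} for
$j-1$ implies \eqref{ind1} for $j$. Summing squares over $l'\ge l$ then yields
\eqref{ind2} for $j$.

For each $l'$, the variables $P_{t-l'}W_{t,p,k}$ are orthogonal across $t$. Since
$(p+1)\kappa>\frac12$, it follows that
\begin{equation}\label{Wsum}
\Bigl\|\sum_{t\le N}W_{t,p,k}\Bigr\|_2
\le N^{1/2}\sum_{l'\ge k}\|P_{-l'}W_{0,p,k}\|_2\lesssim(Nk)^{1/2}(1+V)^{p+2}.
\end{equation}

It remains to replace $Y_{t,j,k}$ by $Y_{t,j}$, for $1\le j\le p$. Every monomial
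of their difference contains a shock dated after $t-k$. These differences are
therefore uncorrelated at lags of $k$ or more, and Lemma~\ref{l:Y}(i) gives
\[
\lambda^{2j}\,\E\Bigl|\sum_{t\le N}(Y_{t,j}-Y_{t,j,k})\Bigr|^2
\lesssim N\lambda^{2j}\sum_{l=1}^kl^{-2j\kappa}\lesssim NkV^{2j}\log(2k).
\]
If $|\lambda|\ge k^{\kappa/2}$, then
$\log(2k)\lesssim\log(2+\min\{k,|\lambda|\})$. Otherwise $V\le k^{-\kappa/2}$,
and $V^{2j}\log(2k)\lesssim1$. Together with \eqref{Wsum}, this proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:short}]
As $\int\e^{\I\lambda x}(1+h^2\lambda^2)^{-1}\dd\lambda=\pi h^{-1}\e^{-|x|/h}$,
the left side equals
\[
\frac\pi h\sum_{t,t'\in\mathcal T}\E\,v_tv_{t'}\e^{-|x_t-x_{t'}|/h}.
\]
The diagonal contributes $\pi Jh^{-1}\|v_0\|_2^2$. For $t\ne t'$, the exponential
is at most one, and has mean $O(h)$ by Lemma~\ref{l:cf}(ii). H\"older's
inequality thus bounds each off-diagonal expectation by
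$Ch^{1-2/q}\|v_0\|_q^2$.
\end{proof}

\section{Proofs of the order estimates}\label{s:order}

\subsection{Removing the truncation}

\begin{proof}[Proof of Proposition \ref{p:S}]
Use \eqref{split} with $v_t\equiv1$ and $k=k_0$. The $A_t$ are bounded by $2$,
and uncorrelated at lags of $2k_0$ or more. The sum of the other terms has second
moment $O(N)$, uniformly in $\lambda$, by Lemmas~\ref{l:remote} and
\ref{l:cf}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
Let $k_i:=2^ik_0$, and let $J$ be the least $i\ge0$ with $k_i\ge n$. Put
$u_t^{(i)}:=\E[u_t\mid\F_{t-k_i+1}^t]$, $v_t^{(0)}:=u_t^{(0)}$ and
$v_t^{(i)}:=u_t^{(i)}-u_t^{(i-1)}$. For $i\ge1$ we have
$\|v_0^{(i)}\|_q\le\nu(k_i)+\nu(k_{i-1})$. Condition \eqref{ned} implies
$\nu(k_i)\le Mk_i^{b-1/2}$, and gives
\[
\sum_{i\le J}\|v_0^{(i)}\|_q\lesssim1,\qquad
\sum_{i\le J}k_i^{1/2}\|v_0^{(i)}\|_q\lesssim n^b,\qquad
\|u_0-u_0^{(J)}\|_q\lesssim n^{b-1/2}.
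\]
Take $\beta(\lambda):=\E u_0^{(J)}\e^{\I\lambda x_0}
=\sum_{i\le J}\beta_{v^{(i)}}(\lambda)$. Apply Proposition~\ref{p:atom} to each
$v^{(i)}$, with $k=k_i$, and Lemma~\ref{l:short} to $u-u^{(J)}$. Summing the
resulting bounds gives \eqref{beta} and \eqref{Rbound}.
\end{proof}

\subsection{Control of the weights}

We first show that suitable, though infeasible, weights exist.

\begin{lem}\label{l:oracle}
For each $\varepsilon>0$ there is a $C_\varepsilon$ such that, for large $n$ and
with probability at least $1-\varepsilon$, some $w^*\in\R^n$ satisfies
$\|w^*\|_*\le C_\varepsilon n^\kappa$ and
\begin{equation}\label{balance}
\frac1n\sum_{t=1}^nw_t^*Y_{t,j}=\bar Y_{j-1},\qquad0\le j\le p.
\end{equation}
\end{lem}

\begin{proof}
Let $B$ be an integer to be chosen, $N:=\lfloor n/B\rfloor$ and
$\varpi(v):=\min\{v,1-v\}$. For $1\le i\le B$, define $U_i\in\R^{p+1}$ by
\[
U_{ij}:=\frac1{\sigma_jN}\sum_{t=1}^N\varpi(t/N)\,Y_{(i-1)N+t,\,j},
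\qquad0\le j\le p,
\]
where $\sigma_j>0$ is such that $\E U_{ij}^2=1$. Forms of different degrees are
orthogonal, so $\E U_iU_i^\top$ is the identity matrix $\mathrm{Id}$.

For $i=1$, consider the $\binom Nj$ monomials whose shocks are all dated in
$(-2N,-N]$. For large $N$, each has a coefficient of at least $cN^{j(d-1)}$ in
$\sigma_jU_{1j}$. Hence
\begin{equation}\label{sig}
\sigma_j\gtrsim N^{-j\kappa}.
\end{equation}

For $J\ge1$, obtain $U_i^J$ from $U_i$ by deleting the monomials that contain a
shock dated $(i-1-J)N$ or earlier. This leaves $U_{i0}=1$ unchanged. For $j\ge1$,
the argument for Lemma~\ref{l:Y}(i) gives
\begin{align*}
\sigma_j^2\,\E(U_{ij}-U_{ij}^J)^2
&\lesssim\frac1{N^2}\sum_{t,t'=1}^N\Bigl(\sum_{l\ge JN}|a_{t+l}a_{t'+l}|\Bigr)
(1+|t-t'|)^{-2(j-1)\kappa}\\
&\lesssim(JN)^{-2\kappa}N^{-2(j-1)\kappa},
\end{align*}
since $2(j-1)\kappa<1$. By \eqref{sig},
$\|U_{ij}-U_{ij}^J\|_2\lesssim J^{-\kappa}$. The vectors $U_i^J$ are
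$J$-dependent, and have bounded fourth moments by Lemma~\ref{l:Y}(iii).
Therefore $\Gamma:=B^{-1}\sum_iU_iU_i^\top$ satisfies
\[
\E\|\Gamma-\mathrm{Id}\|\lesssim J^{-\kappa}+(J/B)^{1/2},
\]
with a constant that does not depend on $J$, $B$ or large $N$. Choose $J$, and
then $B$, so that $\|\Gamma-\mathrm{Id}\|\le\frac12$ with probability at least
$1-\varepsilon/2$.

Define $z\in\R^{p+1}$ by $z_j:=n\bar Y_{j-1}/(NB\sigma_j)$. By
Lemma~\ref{l:Y}(ii) and \eqref{sig}, $|z|\lp n^\kappa$. On the event just
described, set $\alpha_i:=U_i^\top\Gamma^{-1}z$ and
\[
w^*_{(i-1)N+t}:=\alpha_i\varpi(t/N)\qquad(1\le i\le B,\ 1\le t\le N),
\]
with $w_t^*:=0$ for $t>BN$. Then $\sum_i\alpha_iU_i=Bz$, which is
\eqref{balance}. Also $\sum_i\alpha_i^2=Bz^\top\Gamma^{-1}z\le2B|z|^2$. As
$\varpi$ is $1$-Lipschitz and vanishes at $0$ and $1$,
\[
\|w^*\|_*^2\le\frac nN\sum_i\alpha_i^2\le4B^2|z|^2.\qedhere
\]
\end{proof}

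\begin{proof}[Proof of Proposition \ref{p:w}]
Let $\|\cdot\|$ be the norm of $L^2[-1,1]$. We have
\[
D_w-\varphi\Pi_w=\frac1n\sum_{t=1}^n(w_t-\I\lambda)(S_t-S_{t-1}).
\]
By \eqref{abel} and Proposition~\ref{p:S},
\begin{equation}\label{DPi}
\sup_{w\in\R^n}\frac{\|D_w-\varphi\Pi_w\|}{1+\|w\|_*}\lp n^{-1/2}.
\end{equation}
For the $w^*$ of Lemma~\ref{l:oracle}, \eqref{Pi} gives
$\Pi_{w^*}=-(\I\lambda)^{p+1}\bar Y_p$. Recall that $|\bar Y_p|\lp n^{-d}$ and
$\kappa-\frac12=-d$. Since $Q(\hat w)\le Q(w^*)$ and $\varepsilon$ is arbitrary,
\eqref{DPi} yields $Q(\hat w)\lp n^{-2d}$.

Thus $\|\hat w\|_*\lp n^\kappa$ and $\|D_{\hat w}\|\lp n^{-d}$. A second use of
\eqref{DPi} gives $\|\varphi\Pi_{\hat w}\|\lp n^{-d}$. Since $\varphi$ is nonzero
near the origin, $\Pi\mapsto\|\varphi\Pi\|$ is a norm on the polynomials of
degree at most $p+1$. All norms on that space are equivalent, and the result
follows.
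\end{proof}

\section{Proofs of the convergence rates}\label{s:rates}

\subsection{Upper bounds}

Write $\Pi:=\Pi_{\hat w}$. Assumption~\ref{a:K} implies
\begin{equation}\label{FK}
|\FT K(\lambda)|\lesssim(1+\lambda^2)^{-1},\qquad
|\FT K(\lambda)-1|\lesssim\min\{|\lambda|^s,1\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:upper}]
For large $n$, the values of $\hat\Psi$ on $I$ involve $m_0$ only on $I^+$. We
may therefore suppose that $\|m_0\|_{H^s}\le M$. Then
$m_0(x)=\int\e^{\I\omega x}\mu(\omega)\dd\omega$ with $\|\mu\|_1\lesssim1$.

\emph{Denominator.} The error of $\hat f$ as an estimator of $f$ may exceed
$\delta_n$. We compare it instead with the random function
\[
f_n:=\sum_{j=0}^p(-1)^j\bar Y_jf^{(j)},\qquad\FT f_n=\varphi\bar Z.
\]
By Lemmas~\ref{l:cf}(iii) and \ref{l:Y}(ii), $\|f_n-f\|_\infty=o_p(1)$, and
$\sup_\lambda(1+|\lambda|)^j|\FT f_n(\lambda)|\lp1$ for every $j$. Since
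$\FT\hat f=\FT K(h\lambda)(\FT f_n+S_n/n)$, Proposition~\ref{p:S} and \eqref{FK}
give
\begin{equation}\label{den}
\|\hat f-f_n\|_2\lp h^s+(nh)^{-1/2},\qquad
\|\hat f-f_n\|_{H^1}\lp h^s+(nh^3)^{-1/2}\lesssim1.
\end{equation}
The inequality $\|g\|_\infty^2\lesssim\|g\|_2\|g\|_{H^1}$ now shows that
$\|\hat f-f\|_\infty=o_p(1)$. As $f$ is positive,
\begin{equation}\label{den2}
\sup_I|1/\hat f|+\|\hat f'\|_2\lp1.
\end{equation}

\emph{Numerator.} We have $\FT\hat\Psi(\lambda)=\FT K(h\lambda)\Phi(\lambda)$,
where
\[
\Phi(\lambda):=\frac1n\sum_{t=1}^n(\hat w_t-\I\lambda)\,y_t\e^{\I\lambda x_t}.
\]
Put $T_N(\lambda):=R_N(\lambda)+\int\mu(\omega)S_N(\lambda+\omega)\dd\omega$. The
integral has second moment $O(N)$ uniformly in $\lambda$, so $T_N$ also satisfies
\eqref{Rbound}. By construction,
\[
y_t\e^{\I\lambda x_t}=(T_t-T_{t-1})(\lambda)+\beta(\lambda)Z_t(\lambda)
+\int\mu(\omega)(\varphi Z_t)(\lambda+\omega)\dd\omega.
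\]
Moreover,
\begin{equation}\label{shift}
\frac1n\sum_{t=1}^n(\hat w_t-\I\lambda)Z_t(\lambda+\omega)
=\Pi(\lambda+\omega)+\I\omega\bar Z(\lambda+\omega),
\end{equation}
and $\int\I\omega\mu(\omega)(\varphi\bar Z)(\lambda+\omega)\dd\omega
=\FT(m_0'f_n)(\lambda)$ by Parseval's identity. Hence
\begin{equation}\label{Phi}
\Phi=\FT(m_0'f_n)-\frac{\I\lambda}nT_n+E_1+E_2+E_3,
\end{equation}
where
\[
E_1:=\frac1n\sum_{t=1}^n\hat w_t(T_t-T_{t-1}),\qquad E_2:=\beta\Pi,\qquad
E_3:=\int\mu(\omega)(\varphi\Pi)(\cdot+\omega)\dd\omega.
\]
By \eqref{abel}, Proposition~\ref{p:w} and \eqref{Rbound} with $h=1$,
\[
\|E_1\|_{(1)}\lp n^{-1}\,n^\kappa\,n^{1/2+b}=n^{b-d}.
\]
Proposition~\ref{p:w} also gives
$\sup_\lambda(1+|\lambda|)^{-p-1}|\Pi(\lambda)|\lp n^{-d}$. Thus
$\|E_2\|_{(1)}\lp n^{b-d}$ by \eqref{beta}, and
$\|E_3\|_{(1)}\lesssim\|E_3\|_\infty\lp n^{-d}$. By \eqref{FK} and
\eqref{Rbound},
\[
n^{-1}\|\lambda\,\FT K(h\lambda)T_n\|_{(1)}\lesssim n^{-1}\|T_n\|_{(h)}
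\lp(nh)^{-1/2}+n^{b-1/2}h^{-1/q}.
\]
Finally, the rapid decay of $\FT f_n$ implies $\|m_0'f_n\|_{H^{s-1}}\lp1$, so
\[
\|(\FT K(h\lambda)-1)\FT(m_0'f_n)\|_{(1)}\lp h^s.
\]
Together these prove the first of the bounds
\begin{equation}\label{num}
\|\hat\Psi-m_0'f_n\|_{H^{-1}}\lp\delta_n,\qquad
\|\hat\Psi-m_0'f_n\|_2\lp h^{-1}\delta_n.
\end{equation}
The second follows from the same estimates, because \eqref{FK} gives
\[
|\FT K(h\lambda)|^2\lesssim\frac{h^{-2}}{1+\lambda^2},\qquad
\lambda^2|\FT K(h\lambda)|^2\lesssim\frac{h^{-2}}{1+h^2\lambda^2},\qquad
|\FT K(h\lambda)-1|\lesssim|h\lambda|^{s-1}.
\]

\emph{The ratio.} On $I$, with probability approaching one,
\begin{equation}\label{ratio}
\hat m'-m_0'=\frac{\hat\Psi-m_0'f_n}{\hat f}+\frac{m_0'(f_n-\hat f)}{\hat f}.
\end{equation}
Every mean-zero element of $L^2(I)$ is the derivative of a function that
vanishes at both ends of $I$. So $\|g\|_I$ is the supremum of
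$|\int_Ig'\chi|$ over such functions $\chi$ with $\|\chi'\|_2\le1$. Extend
$\chi/\hat f$ by zero outside $I$. By \eqref{den2}, its $H^1$ and supremum norms
are $O_p(1)$, uniformly in $\chi$. Therefore
\[
\|\hat m-m_0\|_I\lp\|\hat\Psi-m_0'f_n\|_{H^{-1}}
+\|m_0'\|_{L^2(I)}\|\hat f-f_n\|_2\lp\delta_n.
\]
By \eqref{den}, \eqref{num} and \eqref{ratio}, we also have
$\|\hat m'-m_0'\|_{L^2(I)}\lp h^{-1}\delta_n$. The uniform bound follows from
$\sup_Ig^2\lesssim\|g\|_{L^2(I)}^2+\|g\|_{L^2(I)}\|g'\|_{L^2(I)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nonsep}]
Here constants may depend on $g$. Multiply $g$ by a smooth cutoff in $x$,
supported in $I^+$ and equal to one near $I$. For large $n$, this changes
neither $\hat m$ nor $m_0'$ on $I$. Then
$g(x,u)=\int\e^{\I\omega x}\mu(\omega,u)\dd\omega$. Four integrations by parts
show that $(1+|\omega|)^4\mu(\omega,\cdot)$ is Lipschitz, and bounded at the
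origin, uniformly in $\omega$. So the real and imaginary parts of
$(1+|\omega|)^4\mu(\omega,u_t)$ satisfy Assumption~\ref{a:u} with a common $M$.

Let $\beta^\omega$ and $R_N^\omega$ be given by Theorem~\ref{t:order} for
$\mu(\omega,u_t)$. They obey its bounds with an extra factor $(1+|\omega|)^{-4}$.
Translation by $\omega$ multiplies $\|\cdot\|_{(h)}$ by at most $C(1+|\omega|)$.
Hence $T_N:=\int R_N^\omega(\cdot+\omega)\dd\omega$ satisfies \eqref{Rbound}. By
\eqref{shift},
\begin{multline*}
\Phi=E_1-\frac{\I\lambda}nT_n+\int(\beta^\omega\Pi)(\cdot+\omega)\dd\omega\\
+\int\I\omega\,[\beta^\omega(\bar Z-1)](\cdot+\omega)\dd\omega
+\int\I\omega\,\beta^\omega(\cdot+\omega)\dd\omega.
\end{multline*}
The first three terms are bounded as in \eqref{Phi}. For the fourth, H\"older's
inequality and \eqref{beta} give
\[
\|(1+|\lambda|)^{j-1}\beta^\omega\|_2\lesssim(1+|\omega|)^{-4}n^{(j-1)b/p},
\qquad1\le j\le p.
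\]
Since $b/p<\kappa$, Lemma~\ref{l:Y}(ii) shows that the $\|\cdot\|_{(1)}$ norm of
that term is at most $C\sum_{j=1}^p|\bar Y_j|n^{(j-1)b/p}\lp n^{-\kappa}$. By
\eqref{beta}, the last term is uniformly within $O(n^{b-1/2})$ of
\[
\E\,\partial_xg(x_0,u_0)\e^{\I\lambda x_0}=\FT(m_0'f)(\lambda).
\]
As $f$ is bounded, $m_0'f\in L^2$, and so also $m_0'\in L^2(I)$. We conclude that
$\|\hat\Psi-m_0'f\|_{H^{-1}}\lp\delta_n+n^{-\kappa}$. The same bound holds for
$\|\hat f-f\|_2$, by \eqref{den} and Lemma~\ref{l:Y}(ii). Now argue from
\eqref{ratio}, with $f$ in place of $f_n$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let the $\eta_t$ be standard normal and independent of $\{\epsilon_t\}$. By the
Marcinkiewicz--Zygmund inequality, a linear process in either sequence, with
coefficients $\theta_l$, has $\nu(k)\lesssim(\sum_{l\ge k}\theta_l^2)^{1/2}$.

(i) In particular $\nu(k)\lesssim k^{d-1/2}$ for $\{x_t\}$ itself. If $b\ge d$
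and $\rho,\sigma>0$ are small, the pairs $(0,\sigma\eta_t)$ and
$(x\mapsto\rho x,\ \sigma\eta_t-\rho x_t)$ both lie in $\mathcal P$. They
generate the same data.

(ii) It suffices to treat each term of $\tau_n$ separately. We may allow the
estimator to observe all of $\{\epsilon_t\}$.

\emph{The term $n^{-s/(2s+1)}$.} This is the classical argument. Take
$u_t=\sigma\eta_t$ with $\sigma$ small. As $f$ is bounded, the Kullback--Leibler
divergence between the laws generated by $m_1$ and $m_2$ is at most
$Cn\|m_1-m_2\|_2^2$. Place $J:=\lceil n^{1/(2s+1)}\rceil$ disjoint rescaled
copies of a smooth mean-zero bump in $I$, of width $|I|/J$ and height $cJ^{-s}$.
For small $c$, the sum of any subset of them satisfies Assumption~\ref{a:m}. The
Varshamov--Gilbert bound supplies at least $2^{J/8}$ such sums, at mutual
$\|\cdot\|_I$ distances of order $cJ^{-s}$. Their divergences are $O(c^2J)$. For
small $c$, Fano's inequality gives the claim (Tsybakov, 2009, Lemma~2.9 and
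Theorem~2.5).

\emph{The term $n^{b-d}$.} With $L$ the lag operator, let
$\xi_t:=(1-L)^{-b}\eta_t$. Let $\varpi_1$ equal $0$ on $[0,1]$ and $1$ on
$[2,\infty)$, and be linear in between. Put
$z_t:=\sum_k\varpi_1(k/n)a_k\epsilon_{t-k}$ and $\rho:=cn^{b-d}$. We compare
\[
m_0=0,\quad u_t=\sigma\xi_t\qquad\text{with}\qquad
m_0(x)=\rho x,\quad u_t=\sigma\xi_t-\rho(x_t-z_t).
\]
The process $x_t-z_t$ has $\nu(k)\lesssim k^{d-1/2}$, and $\nu(k)=0$ for
$k\ge2n$. For the second disturbance, the left side of \eqref{ned} is therefore
at most a constant times
\[
\sigma2^{bJ}+\rho\min\{2^J,2n\}^d\lesssim(\sigma+c)2^{bJ}.
\]
So both pairs lie in $\mathcal P$ when $\sigma$ and $c$ are small.

Under the first pair $y_t=\sigma\xi_t$, and under the second
$y_t=\sigma\xi_t+\rho z_t$. Let $\tilde z_t:=\varpi_2(t/n)z_t$, where $\varpi_2$
is Lipschitz, equal to one on $[0,1]$ and supported in $[-1,2]$. Given
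$\{\epsilon_t\}$, the second sample is obtained from the first by adding the
sequence $\sigma^{-1}\rho(1-L)^b\tilde z$ to $\{\eta_t\}$. The divergence between
the two laws is thus at most
\[
\frac{\rho^2}{2\sigma^2}\,\E\|(1-L)^b\tilde z\|_{\ell^2}^2
\le\frac{\rho^2}{2\sigma^2}\bigl(\E\|\tilde z\|_{\ell^2}^2\bigr)^{1-b}
\bigl(\E\|(1-L)\tilde z\|_{\ell^2}^2\bigr)^{b},
\]
by Parseval's identity and H\"older's inequality.

Now $\E z_t^2\lesssim n^{2d-1}$, and the condition on $a_{k+1}-a_k$ gives
$\E(z_t-z_{t-1})^2\lesssim n^{2d-3}$. The two expectations on the right are
therefore $O(n^{2d})$ and $O(n^{2d-2})$. So the divergence is
$O(\rho^2n^{2d-2b})=O(1)$, while the two regression functions are at a distance
of order $n^{b-d}$. Two laws with bounded divergence cannot be distinguished with
vanishing error probabilities (Tsybakov, 2009, Theorem~2.2), which completes the
proof.
\end{proof}

\section*{References}
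\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J. G., and R. L. Matzkin (2005): ``Cross section and panel data
estimators for nonseparable models with endogenous regressors,''
\emph{Econometrica}, 73, 1053--1102.

Avarucci, M., and D. Marinucci (2007): ``Polynomial cointegration between
stationary processes with long memory,'' \emph{Journal of Time Series Analysis},
28, 923--942; arXiv:math/0607150.

Christensen, B. J., and M. \O. Nielsen (2006): ``Asymptotic normality of
narrow-band least squares in the stationary fractional cointegration model and
volatility forecasting,'' \emph{Journal of Econometrics}, 133, 343--371.

Dehling, H., and M. S. Taqqu (1989): ``The empirical process of some long-range
dependent sequences with an application to $U$-statistics,'' \emph{Annals of
Statistics}, 17, 1767--1783.

Duffy, J. A. (2015): ``Uniform convergence rates over maximal domains in
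structural nonparametric cointegrating regression,'' arXiv:1505.01787.

Hall, P., and J. L. Horowitz (2005): ``Nonparametric methods for inference in the
presence of instrumental variables,'' \emph{Annals of Statistics}, 33,
2904--2929.

H\"ardle, W., and T. M. Stoker (1989): ``Investigating smooth multiple regression
by the method of average derivatives,'' \emph{Journal of the American Statistical
Association}, 84, 986--995.

Hirshberg, D. A., and S. Wager (2021): ``Augmented minimax linear estimation,''
\emph{Annals of Statistics}, 49, 3206--3227.

Ho, H.-C., and T. Hsing (1996): ``On the asymptotic expansion of the empirical
process of long-memory moving averages,'' \emph{Annals of Statistics}, 24,
992--1024.

Hoderlein, S., and H. White (2012): ``Nonparametric identification in
nonseparable panel data models with generalized fixed effects,'' \emph{Journal of
Econometrics}, 168, 300--314.

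Newey, W. K., J. L. Powell, and F. Vella (1999): ``Nonparametric estimation of
triangular simultaneous equations models,'' \emph{Econometrica}, 67, 565--603.

Phillips, P. C. B. (2014): ``Optimal estimation of cointegrated systems with
irrelevant instruments,'' \emph{Journal of Econometrics}, 178, 210--224.

Phillips, P. C. B., and L. Su (2011): ``Non-parametric regression under location
shifts,'' \emph{Econometrics Journal}, 14, 457--486.

Robinson, P. M. (1994): ``Semiparametric analysis of long-memory time series,''
\emph{Annals of Statistics}, 22, 515--539.

Stone, C. J. (1982): ``Optimal global rates of convergence for nonparametric
regression,'' \emph{Annals of Statistics}, 10, 1040--1053.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}.
Springer.

Wang, Q., and P. C. B. Phillips (2009): ``Structural nonparametric cointegrating
regression,'' \emph{Econometrica}, 77, 1901--1948.

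Wang, Q., and P. C. B. Phillips (2016): ``Nonparametric cointegrating regression
with endogeneity and long memory,'' \emph{Econometric Theory}, 32, 359--401.

Wu, W. B. (2003): ``Empirical processes of long-memory sequences,''
\emph{Bernoulli}, 9, 809--831.

\endgroup
\end{document}
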